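\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage[a4paper,margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{Theo}{Theorem}[section]
\newtheorem{Prop}[Theo]{Proposition}
\newtheorem{Lem}[Theo]{Lemma}
\newtheorem{Rema}[Theo]{Remark}

\def\NN{{\mathbb N}}
\def\ZZ{{\mathbb Z}}
\def\RR{{\mathbb R}}
\def\PP{{\mathbb P}}
\def\EE{{\mathbb E}}
\def\dt{{\mathrm d}}
\def\expo{{\mathrm e}}
\def\cB{{\mathcal B}}
\def\cC{{\mathcal C}}
\def\cG{{\mathcal G}}
\def\cN{{\mathcal N}}
\def\cP{{\mathcal P}}
\def\cV{{\mathcal V}}
\def\eps{\varepsilon}
\newcommand{\Hyp}[1]{$(\mathcal H_{#1})$}
\newcommand{\Sca}[1]{$(\mathcal S_{#1})$}

\begin{document}
\title{A sharp regularity threshold for the ergodicity of generalized Zig-Zag processes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how regular the jump kernel of a generalized Zig-Zag process has to be for the process to be ergodic. The jump rate is bounded and continuous, F\'etique's confinement assumptions hold, and after a jump at $x$ the velocity is uniform among finitely many vectors $w_1(x),\dots,w_n(x)$. If the fields $w_i$ are Lipschitz, the process is exponentially ergodic. We show that no weaker modulus of continuity is sufficient in any dimension $d\geq2$: for suitable fields with that modulus, the process started with any post-jump velocity stays at total variation distance $1$ from every invariant probability measure. For $d\ge2$ we also construct fields which are H\"older continuous of every order $\alpha<1$ and for which there is a continuum of mutually singular invariant probability measures. In both examples the fields are uniformly close to constant vectors which positively span $\RR^d$. The construction uses Nikodym sets to store information in the fine digits of the position.
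\end{abstract}

\begin{flushleft}
\textbf{MSC Classification 2020:} 60J25, 60J76, 37A25, 28A75.
\end{flushleft}

\tableofcontents

\section{Introduction}

Velocity jump processes are piecewise-deterministic Markov processes (PDMPs, see \cite{Dav}) which move along straight lines and change their velocity at random times. They serve as models for swimming bacteria and as sampling algorithms. In \cite{Fet}, F\'etique considers a wide class of them, the generalized Zig-Zag processes. Their state space is $E=\RR^d\times\cB(1)$, where $\cB(1)$ is the closed unit ball, and their generator is
\[
Lh(x,v)=v\cdot\nabla_xh(x,v)+\lambda(x,v)\int\big(h(x,v')-h(x,v)\big)Q(x,v,\dt v').
\]
Theorem 1.2 of \cite{Fet} asserts exponential ergodicity in total variation under four assumptions which express an attraction to the origin. The kernel $Q$ may be singular and may depend on the position in an arbitrary way.

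In dimension $d\geq2$ some further assumption is needed, because the irreducibility stated in \cite[Proposition 3.3]{Fet} can fail. For instance, if the new velocity is always $-x/|x|$, the process stays on one line after its first jump. One may expect to repair this by asking that $Q$ be continuous, forget the previous velocity, and allow motion in every direction. In this paper we show that this is not enough, and we find the modulus of continuity which is required.

\bigskip
Let us describe earlier work. Exponential ergodicity is known for many specific kernels. We refer to \cite{FGM,CRS} in dimension $1$, to \cite{MW,EY1,EY2} for run-and-tumble kernels with a density, to \cite{BRZ} for the Zig-Zag sampler, and to \cite{DBCD,DGM} for the bouncy particle sampler with refreshment. For a general PDMP with singular jumps, the usual way to obtain a density, and then a small set, is to show that the state is a submersive function of the jump times (\cite{BH,BLMZ,Loc,CHW}). This requires differentiable coefficients. Our positive result is a Lipschitz version of that argument.

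On the negative side, Kulik \cite[Section 5]{Kul} gives a topologically irreducible jump process with several invariant measures, in a case where his non-degeneracy condition fails. For chains with infinite memory and for contracting iterated function systems, continuous positive transition probabilities do not imply uniqueness of the invariant measure (Bramson and Kalikow \cite{BK}, Stenflo \cite{Ste}), whereas H\"older continuous ones do (see \cite{BDEG}). Here the situation is different. Each step spreads the position with a density along a line, the lines point in transversal directions, and yet H\"older continuity does not give uniqueness. We know of no earlier example of this kind.

\subsection*{Framework}

Throughout the paper, $\lambda:E\to\RR_+$ is \emph{bounded and continuous}, the fields $w_1,\dots,w_n:\RR^d\to\cB(1)$ are \emph{continuous}, and $(X_t,V_t)_{t\geq0}$ is the process with generator
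\begin{equation}\label{gen}
Lh(x,v)=v\cdot\nabla_xh(x,v)+\frac{\lambda(x,v)}n\sum_{i=1}^n\big(h(x,w_i(x))-h(x,v)\big).
\end{equation}
The fields are evaluated only at the jumps, so the motion between jumps is straight. We denote the semigroup by $(P_t)$, and we normalise the total variation distance so that mutually singular laws are at distance $1$. For \eqref{gen}, the assumptions of \cite{Fet} read as follows, for given $p,\theta_0\in(0,1]$.
\begin{itemize}
\item[\Hyp1:] $\lambda_{\min}=\inf\lambda$ is positive.
\item[\Hyp2:] $\lambda_{\max}=\sup\{\lambda(x,v):x\cdot v\leq0\}$ is finite (this is automatic here).
\item[\Hyp3:] For each $x\neq0$, at least $pn$ indices $i$ satisfy $x\cdot w_i(x)\leq-\theta_0|x|$.
\item[\Hyp4:] There are $0\leq\theta_*<(p\theta_0)^2\lambda_{\min}/\lambda_{\max}$, $\beta>(p\theta_0)^{-2}$ and $\Delta>0$ such that $\lambda(x,v)\geq\beta\lambda_{\max}$ whenever $|x|\geq\Delta$ and $x\cdot v\geq\theta_*|x|$.
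\end{itemize}
They imply that an invariant probability measure exists (Lemma \ref{lyap}). Our examples are small perturbations of constant fields $u_1,\dots,u_n$ with the following property.
\begin{itemize}
\item[$(\mathcal U)$:] The $u_i$ lie in the open unit ball and are pairwise linearly independent. For every unit vector $e$, at least $pn$ of them satisfy $e\cdot u_i<-\theta_0$.
\end{itemize}

\begin{Rema}\label{remU}
By compactness, the last condition of $(\mathcal U)$ holds for $w_1(x),\dots,w_n(x)$ at every $x$ as soon as $\sup|w_i-u_i|$ is small. This uniform ellipticity is stronger than \Hyp3. In the plane, one can take for $u_1,u_2,u_3$ the cube roots of unity multiplied by $9/10$, with $p=\theta_0=1/3$ and $\lambda(x,v)=1+81\min\{1,(x\cdot v)_+\}$.
\end{Rema}

Our main result is the following.

\begin{Theo}\label{main}
Let $d\geq2$ and $\eps>0$, and assume \Hyp1, \Hyp2, \Hyp4 and $(\mathcal U)$. There exist fields $w_1,\dots,w_n$ satisfying \Hyp3 and $\sup|w_i-u_i|\leq\eps$, which are H\"older continuous of every order $\alpha<1$, and for which the process has a continuum of mutually singular invariant probability measures. The position marginal of each of these measures has full support and is singular with respect to the Lebesgue measure.
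\end{Theo}

For convergence in total variation we find the exact threshold. By a modulus we mean a continuous, increasing and concave function $\omega:\RR_+\to\RR_+$ with $\omega(0)=0$. As $r\to0$, the ratio $\omega(r)/r$ either stays bounded or tends to infinity, so the next theorem covers all moduli.

\begin{Theo}\label{threshold}
Assume \Hyp1, \Hyp2 and \Hyp4.
\begin{enumerate}
\item[(i)] If the fields $w_i$ are Lipschitz and satisfy \Hyp3, the process is exponentially ergodic.
\item[(ii)] Let $d\geq2$ and $\eps>0$, assume $(\mathcal U)$, and let $\omega$ be a modulus with $\omega(r)/r\to\infty$ as $r\to0$. There exist fields satisfying \Hyp3, $\sup|w_i-u_i|\leq\eps$ and $|w_i(x)-w_i(y)|\leq\omega(|x-y|)$, such that
\[
\|P_t((x,v),\cdot)-\pi\|_{TV}=1
\]
for every invariant probability measure $\pi$ and all $t\geq0$, $x\in\RR^d$ and $v\in\bigcup_iw_i(\RR^d)$.
\end{enumerate}
\end{Theo}

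Theorem \ref{main}, on the other hand, does not extend to all such moduli.

\begin{Prop}\label{unique}
Assume \Hyp1--\Hyp4. Suppose that $\lambda$ is Lipschitz and that the fields have a modulus which is $O(r|\log r|^a)$ as $r\to0$, with $0<a<1/((d+1)^2+2)$. Then the invariant probability measure is unique, and $P_t(z,\cdot)$ converges weakly to it for every $z\in E$.
\end{Prop}

Let us explain the idea of the examples. Since the kernel forgets the velocity, any memory has to be carried by the position, and it has to survive a run of random length. Nikodym \cite{Nik} showed that a set of very small area can contain almost all of a suitable segment through each point of a square. We build many essentially disjoint sets of this type and call them symbols. A tiny change of direction keeps the next run inside any prescribed symbol, so the next jump can read what the previous one has written. This gives a finite memory which fails with small probability. Infinitely many such memories, at finer and finer scales, give Theorem \ref{threshold}(ii). For Theorem \ref{main}, each memory must also be repaired by a finer and more reliable one, an idea familiar from G\'acs's cellular automata \cite{Gac}. The difficulty is that H\"older continuity lets information move only slowly from fine scales to coarse ones.

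Section \ref{prelim} collects general facts. Section \ref{secmain} contains the construction and the proof of Theorem \ref{main}. Theorem \ref{threshold} and Proposition \ref{unique} are proved in Section \ref{seclip}.

\section{Preliminaries}\label{prelim}

\subsection{About ergodicity}

The process is called exponentially ergodic if $\|P_t(z,\cdot)-\pi\|_{TV}\leq M(z)\rho^t$ for all $z$ and $t$, for some probability measure $\pi$, finite function $M$ and $\rho<1$. We shall use the following form of Harris' theorem.

\begin{Theo}[{\cite[Theorems 1.2 and 1.3, with $\alpha_0=\alpha/2$]{HM}}]\label{harris}
Let $P$ be a Markov kernel and $H\geq0$ a function with $PH\leq\gamma H+K$, where $0<\gamma<1$ and $K>0$. Suppose that $P(z,\cdot)\geq\alpha\nu$ whenever $H(z)\leq R$, where $\nu$ is a probability measure, $0<\alpha<1$ and $R>2K/(1-\gamma)$. Then $P$ has a unique invariant probability measure $\pi$, and
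\[
\|P^k(z,\cdot)-\pi\|_{TV}\leq C(1+H(z))\expo^{-c\alpha k},
\]
where $c,C>0$ depend only on $\gamma$, $K$ and $R$.
\end{Theo}

\subsection{Description of the process}

Let $\bar\lambda=\sup\lambda$. The process can be built from a Poisson clock of rate $\bar\lambda$: each ring is accepted with probability $\lambda/\bar\lambda$, and a uniform index $i$ is then drawn. As $\lambda$ and the $w_i$ are continuous, $(X_t,V_t)$ is continuous in probability with respect to the initial state. Hence $P_t$ preserves bounded continuous functions.

We write $T_1<T_2<\dots$ for the jump times, $Y_k=X_{T_k}$ for the jump positions and $N_t$ for the number of jumps up to time $t$. Given the past, the duration of a run has a density lying between $\lambda_{\min}\expo^{-\bar\lambda t}$ and $\bar\lambda\expo^{-\lambda_{\min}t}$. For every Borel set $Z\subset\RR^d$ and every initial law, the compensation formula gives
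\begin{equation}\label{count}
\lambda_{\min}\int_0^T\PP(X_t\in Z)\,\dt t\leq\EE\,\#\{1\leq k\leq N_T:Y_k\in Z\}\leq\bar\lambda\int_0^T\PP(X_t\in Z)\,\dt t.
\end{equation}
The next lemma is a variant of \cite[Proposition 3.1]{Fet}.

\begin{Lem}\label{lyap}
Under \Hyp1--\Hyp4, there are a continuous function $H\geq0$ with compact sublevel sets and $c,C>0$, all depending only on $\lambda,p,\theta_0$, such that $P_tH\leq\expo^{-ct}H+C$. Consequently, for each $z$ the laws $T^{-1}\int_0^TP_t(z,\cdot)\dt t$ are tight, and their limit points as $T\to\infty$ are invariant. Every invariant probability measure satisfies $\pi(H)\leq C$.
\end{Lem}

\begin{proof}
Put $\theta=x\cdot v/|x|$. For a small $a>0$ and $|x|\geq1$, let $H=\expo^{a|x|}(1+a\min\{\theta,0\}/\lambda_{\max})$, and extend $H$ to a nonnegative locally Lipschitz function on $E$. By \Hyp3, for $|x|>1$,
\[
LH\leq a\expo^{a|x|}\Big[\theta-\frac{\lambda}{\lambda_{\max}}\big(p\theta_0+\min\{\theta,0\}\big)+C\big(a+|x|^{-1}\big)\Big].
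\]
Let $|x|\geq\Delta$. The sum of the first two terms in the bracket is at most $\theta_*-p\theta_0\lambda_{\min}/\lambda_{\max}$ if $\theta\leq\theta_*$, and at most $1-p\theta_0\beta$ otherwise. Both numbers are negative. So $LH\leq-cH+C$ on $E$ if $a$ is small, and Dynkin's formula gives the bound on $P_tH$. The rest follows by the Krylov--Bogoliubov argument and by truncating $H$.
\end{proof}

\begin{Lem}\label{steer}
Assume \Hyp1. Let $y\in\RR^d$ be such that each $x\neq y$ has an index $i$ with $(x-y)\cdot w_i(x)\leq-\theta_0|x-y|$. For all $M,\rho>0$ there are $t_0\geq1$ and $c>0$, depending only on $M,\rho,\theta_0,n,\lambda$, with the following property. If $|X_0-y|\leq M$, then with probability at least $c$ the first jump after $t_0$ occurs before $t_0+\rho$ and within distance $\rho$ of $y$.
\end{Lem}

\begin{proof}
Let $\tau=\theta_0\rho/2$. Require that each run lasts between $\tau/2$ and $\tau$, and that each jump selects an index as in the statement. If $|Y_k-y|\geq\rho/2$, then $|Y_{k+1}-y|^2\leq|Y_k-y|^2-\tau^2/4$. Otherwise $|Y_{k+1}-y|\leq\rho$. Hence $|Y_k-y|\leq\rho$ for all $k\geq k_0(M,\rho,\theta_0)$. Take $t_0=\max\{1,k_0\tau\}$. The requirement is needed for at most $2t_0/\tau+1$ runs, so its probability is bounded from below.
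\end{proof}

For uniformly elliptic fields the lemma applies to every $y$. By \eqref{count}, the position marginal of every invariant probability measure then has full support.

\section{Main result}\label{secmain}

In this section $d\geq2$, and \Hyp1, \Hyp2, \Hyp4 and $(\mathcal U)$ hold. We write $\|\cdot\|$ for the distance from a real number to $\ZZ$.

\subsection{A periodic Nikodym set}

We start from the classical Perron tree, in a digital form close to that of Keich \cite{Kei}. Let $8\leq q\leq m$ be integers with $m$ even, and let $h=3q^22^{-m}$. Let $\cG(q,m)$ be the family of affine functions
\[
g(s)=q\sum_{k=1}^m\epsilon_k2^{-k}\Big(a+\frac{2qk}m-s\Big),
\]
indexed by $a\in q^{-1}\ZZ$ and $\epsilon\in\{0,1\}^m$. We call $a=a(g)$ the base point of $g$. For a fixed base point, the $2^m$ slopes $g'$ are the multiples of $q2^{-m}$ in $(-q,0]$. Define
\[
\cN(q,m)=\big\{(s,\vartheta)\in\RR^2:\ a(g)\leq s\leq a(g)+q\text{ and }\|\vartheta-g(s)\|\leq2h\text{ for some }g\big\}.
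\]

\begin{Lem}\label{nik}
\begin{enumerate}
\item[(i)] For every $(s,\vartheta)\in\RR^2$ there is $g\in\cG(q,m)$ with $s+1/q\leq a(g)\leq s+2/q$ and $\|\vartheta-g(s)\|\leq h$.
\item[(ii)] Let $J$ be an interval of length at most $2^{-m}$. The $h$-neighbourhood of the $1$-periodic set $\{\vartheta:(s,\vartheta)\in\cN(q,m)\text{ for some }s\in J\}$ has measure at most $Cq^4/m$ in each period, where $C$ is absolute.
\end{enumerate}
\end{Lem}

\begin{proof}
(i) We may assume that $0\leq\vartheta<1$. Choose $a$ as required and put $c_k=q2^{-k}(a+2qk/m-s)$. Then $2c_1\geq1$, $c_k\leq2c_{k+1}$ and $c_m\leq h$. If the remainder $\vartheta-\sum_{k'<k}\epsilon_{k'}c_{k'}$ lies in $[0,2c_k)$, we can choose $\epsilon_k$ so that the next remainder lies in $[0,c_k)\subset[0,2c_{k+1})$. The last remainder is less than $h$.

(ii) At most $q^2+2$ base points $a$ are such that $[a,a+q]$ meets $J$. Fix one of them, and fix $s^*\in J\cap[a,a+q]$. Since $|g(s)-g(s^*)|\leq h$ on $J$, it is enough to measure the $4h$-neighbourhood of the $2^m$ numbers $g(s^*)$. Choose $1\leq k\leq m/2$ with $|a+2qk/m-s^*|\leq2q/m$. The terms of index less than $k$ in $g(s^*)$ have at most $2^{k-1}$ possible sums. The sum of the other terms has absolute value at most
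\[
q\sum_{k'\geq k}2^{-k'}(k'-k+1)\frac{2q}m=\frac{8q^22^{-k}}m.
\]
So the neighbourhood has measure at most $2^{k-1}(16q^22^{-k}/m+8h)\leq8q^2/m+12q^22^{-m/2}$. Summing over $a$ gives the result.
\end{proof}

\subsection{Storing symbols in the position}

\paragraph{Directions.}
By $(\mathcal U)$, there are unit vectors $\zeta_i\perp u_i$ with $\zeta_i\cdot u_{i'}\neq0$ for all $i'\neq i$. Set
\[
s_i(y)=\frac{u_i\cdot y}{|u_i|^2},\qquad\cV_i=\{u_i+f\zeta_i:|f|\leq\eps\},\qquad\cV=\bigcup_i\cV_i.
\]
We call $f$ the \emph{slope} of the velocity $u_i+f\zeta_i$. The field $w_i$ will take its values in $\cV_i$. We decrease $\eps$ so that $\cV\subset\cB(1)$, so that Remark \ref{remU} applies, and so that
\begin{equation}\label{transv}
|\zeta_i\cdot v-c\,s_i(v)|\geq\eps\qquad\text{for }v\in\cV_{i'},\ i'\neq i,\ |c|\leq2\eps.
\end{equation}

\paragraph{Scales.}
Let $1\leq l_1<l_2<\dots$ be integers. The integers $l\geq l_1$ are called \emph{levels}, and $I_j=\{l_j,\dots,l_{j+1}-1\}$ is the $j$-th \emph{register}. We are also given:
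\begin{itemize}
\item increasing sequences of integers $q_j$ and $m_j$, with $m_j$ even and $\max\{8,|I_j|\}\leq q_j\leq m_j$, and integers $1\leq B_j\leq q_j$;
\item powers of two $\delta_l\leq1$ for $l\geq l_1-1$, and numbers $\gamma_l\in(0,1/2]$ for $l\geq l_1$;
\item a number $\iota\in\{0,1\}$, which will be the number of finer levels that a level can see.
\end{itemize}
We write $h_j,\cG_j,\cN_j$ for the objects associated with $(q_j,m_j)$. We put $K_j=4^{m_j}$, $\Lambda_{l_1-1}=0$ and, for $l\in I_j$,
\[
\eta_l=\frac{\delta_l}{K_j},\qquad A_l=K_j^2\delta_l,\qquad r_l=\eta_{l+\iota},\qquad\Lambda_l=\frac{2d}{\gamma_l^2}\Big(\Lambda_{l-1}+\frac{A_l}{r_l}\Big).
\]
We assume the following.
\begin{itemize}
\item[\Sca1:] For $l\in I_j$, we have $\delta_l\leq K_j^{-4}\delta_{l-1}$ and $r_{l+1}\leq\gamma_l^2r_l$.
\item[\Sca2:] $\sum_lr_l\Lambda_l\leq\eps$.
\item[\Sca3:] For all large $j$ there is a level $l_j^*<l_j$ such that
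\[
\sum_{l\geq l_j^*}\gamma_l\leq\frac1{q_j}\qquad\text{and}\qquad m_j\geq q_j^{14}\,m_{j-1}\,\eta_{l_j^*}^{-1}\prod_{j'\leq j-2}K_{j'}.
\]
\end{itemize}
Register $j-1$ enters \Sca3 through $m_{j-1}$ rather than $K_{j-1}$. This is what will make the H\"older example possible. From \Sca1 we get
\begin{equation}\label{tail}
\sum_{k\geq l}A_k\leq2K_j^{-2}\delta_{l-1}\qquad\text{and}\qquad\sum_{k>l}A_k\leq2K_j^{-2}\delta_l\qquad\text{for }l\in I_j.
\end{equation}
Below, the constants $C$ do not depend on the register, the level, the time or the initial state. Bounds of the form $C/q_j$ only need a proof for large $j$.

\paragraph{Cells.}
The balls of generation $l$ are the open balls of diameter $\eta_l$ centred at the points of $\frac{\eta_l}{2\sqrt d}\ZZ^d$. They cover $\RR^d$. Let $\cP_l$ be the partition generated by all balls of generations $l_1,\dots,l$. These partitions are nested, and the cells of $\cP_l$ have diameter at most $\eta_l$. Let $D_l$ be the open $2\gamma_l^2r_l$-neighbourhood of the boundaries of the balls of generations at most $l+\iota$.

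A unit segment comes within distance $\eta_k$ of at most $C/\eta_k$ balls of generation $k$. For $\rho\leq\eta_k$, the $\rho$-neighbourhood of the boundary of one of them meets a line in length at most $C\sqrt{\rho\eta_k}$. So a unit segment meets $D_l$ in length at most $C\sum_{k\leq l+\iota}\gamma_l\sqrt{r_l/\eta_k}\leq C\gamma_l$. As speeds in $\cV$ are bounded from below,
\begin{equation}\label{layer}
\PP_{x,v}(Y_1\in D_l)\leq C\gamma_l\qquad\text{for all }x\in\RR^d,\ v\in\cV.
\end{equation}

\paragraph{Writing.}
The \emph{symbols} of register $j$ are the elements of $\Sigma_j=I_j\times\{1,\dots,B_j\}$, and the symbol $\sigma=(l,b)$ has level $l$. For such a symbol, $c\in\RR$ and $g\in\cG_j$, set
\[
\kappa_\sigma=bK_j\delta_l,\qquad\phi_{i,c,\sigma}(y)=\frac{\zeta_i\cdot y-(c+\kappa_\sigma)s_i(y)}{\delta_l},\qquad\xi(\sigma,g)=\kappa_\sigma+\delta_lg'.
\]
The numbers $\xi(\sigma,g)$ are the \emph{increments} of register $j$. They satisfy $\xi(\sigma,g)\in\eta_l\ZZ$ and $|\xi(\sigma,g)|+\eta_l\leq A_l$, and they take at most $q_j^22^{m_j}<K_j$ values.

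Let an index $i$ be fixed. To \emph{write $\sigma$ at a point $\hat x$ on top of a slope $c$} means to choose $g\in\cG_j$ by Lemma \ref{nik}(i) for the point $(s_i(\hat x),\phi_{i,c,\sigma}(\hat x))$, and to replace $c$ by $c+\xi(\sigma,g)$.

\paragraph{Reading.}
To recognise a symbol at a later position, one has to guess $i$ and $c$. Let $j\geq3$ be large enough for \Sca3. Let $\cC_j$ be the set of numbers in $[-\eps,\eps]$ which are the sum of an element of $\eta_{l_j^*}\ZZ\cap[-1,1]$ and of at most one increment of each of the registers $1,\dots,j-2$. By \Sca3,
\begin{equation}\label{cardC}
q_j^{14}m_{j-1}|\cC_j|\leq3m_j.
\end{equation}
A \emph{guess} for register $j$ is a triple $(i,c,U)$, with $1\leq i\leq n$, of one of two kinds.
\begin{itemize}
\item In a \emph{simple} guess, $c\in\cC_j$ and $U=\RR^d$.
\item In a \emph{composite} guess, $c=c_0+\xi(\sigma',g)$ with $c_0\in\cC_j$, $\sigma'\in\Sigma_{j-1}$ and $g\in\cG_{j-1}$, and
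\[
U=\big\{y:|s_i(y)-a(g)|\leq2q_j,\ \|\psi(y)\|\leq2h_{j-1}\big\},\qquad\psi=\phi_{i,c_0,\sigma'}-g\circ s_i.
\]
\end{itemize}
In both cases $c\in\eta_{l_j-1}\ZZ$. For $\sigma=(l,b)\in\Sigma_j$, let $S_\sigma$ be the union of the cells of $\cP_l$ which contain a point $y$ such that, for some guess $(i,c,U)$,
\begin{equation}\label{witness}
y\in U\qquad\text{and}\qquad\big(s_i(y),\phi_{i,c,\sigma}(y)\big)\in\cN_j.
\end{equation}
For the finitely many remaining values of $j$ we put $S_\sigma=\emptyset$.

The \emph{reading} $R_j(x)$ is the first $\sigma\in\Sigma_j$, in lexicographic order, such that $x\in S_\sigma$. It is \emph{blank} if there is no such symbol. The set $\{R_j=(l,b)\}$ is a union of cells of $\cP_l$, and the set where $R_j$ is blank is a union of cells of $\cP_{l_{j+1}-1}$. The readings have been defined without reference to the fields.

A \emph{program} is a sequence of maps $F_j:\RR^d\to\Sigma_j$ such that each set $\{F_j=(l,b)\}$ is a union of cells of $\cP_{l+\iota}$. The next proposition says that every program can be run by a process of the form \eqref{gen}.

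\begin{Prop}\label{machine}
Assume \Sca1--\Sca3. For every program there are fields $w_i:\RR^d\to\cV_i$ with
\begin{equation}\label{modulus}
|w_i(x)-w_i(y)|\leq2\sum_l\Lambda_l\min\{r_l,|x-y|\},
\end{equation}
such that the following properties hold.
\begin{enumerate}
\item[(a)] For every initial law and all $j,k\geq1$, we have $\PP\big(R_j(Y_{k+1})\neq F_j(Y_k)\big)\leq C/q_j$.
\item[(b)] For every sequence of symbols $\sigma_j\in\Sigma_j$ there is $v\in\cV$ with $\PP_{0,v}(R_j(Y_1)\neq\sigma_j)\leq C/q_j$ for all $j$.
\item[(c)] For every $z\in\RR^d\times\cV$ there are symbols $\sigma_j\in\Sigma_j$ such that, for each $j$, the reading $R_j(Y_1)$ is $\sigma_j$ or blank with $\PP_z$-probability at least $1-C/q_j$.
\item[(d)] The set of points $x$ such that $R_j(x)$ is non-blank for all large $j$ is Lebesgue-null.
\end{enumerate}
\end{Prop}

\subsection{Proof of Proposition \ref{machine}}

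We say that $\sigma=(l,b)\in\Sigma_j$ is \emph{resonant} with a slope $f$ if
\[
\operatorname{dist}\big(f-\kappa_\sigma,\eta_{l_j-1}\ZZ\big)<K_j\delta_l/4.
\]
By \Sca1, the intervals with endpoints $(b\pm\frac14)K_j\delta_l$, for $(l,b)\in\Sigma_j$, are disjoint and contained in $(0,\eta_{l_j-1})$. So each slope has at most one resonant symbol in each register, and the slope $0$ has none.

We first show that a run rarely meets a non-resonant symbol. The harmonic sum in the proof is C\'ordoba's count of intersections of tubes \cite{Cor}.

\begin{Lem}\label{false}
Let $x\in\RR^d$, $v=u_{i_0}+f\zeta_{i_0}\in\cV$ and $y(t)=x+tv$. The set of $t\in[0,q_j]$ such that $y(t)\in S_\sigma$ for some $\sigma\in\Sigma_j$ not resonant with $f$ has measure at most $C/q_j$.
\end{Lem}

\begin{proof}
Let $j$ be large. Fix a non-resonant symbol $\sigma=(l,b)$ and a guess $(i,c,U)$, and write $\phi=\phi_{i,c,\sigma}$. Call $t$ a \emph{false time} if $y(t)$ is within distance $\eta_l$ of a point $y'$ satisfying \eqref{witness} for this symbol and this guess.

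The function $t\mapsto\phi(y(t))$ is affine, and its derivative $\nu$ satisfies $|\nu|\geq K_j/4$. Indeed, if $i=i_0$, then $\nu=(f-c-\kappa_\sigma)/\delta_l$ with $c\in\eta_{l_j-1}\ZZ$. If $i\neq i_0$, then $|\nu|\geq\eps/\delta_l\geq\eps K_j^4$ by \eqref{transv}. Cover $[0,q_j]$ by consecutive intervals of length $1/|\nu|$ contained in $[0,2q_j]$, which we call periods.

For the false times of one period, the numbers $s_i(y')$ lie in an interval of length at most $C/K_j\leq2^{-m_j}$. Moreover $|\phi(y')-\phi(y(t))|\leq C\eta_l/\delta_l=C/K_j\leq h_j$. By Lemma \ref{nik}(ii), the false times occupy a proportion at most
\[
\mu=Cq_j^4/m_j
\]
of each period. A simple guess therefore contributes a measure at most $2q_j\mu$.

Now let the guess be composite, given by $c_0$, $\sigma'=(l',b')$ and $g$. We have
\[
\psi(y)=\frac{\zeta_i\cdot y-c\,s_i(y)}{\delta_{l'}}-g(0)=\frac{\delta_l\phi(y)+\kappa_\sigma s_i(y)}{\delta_{l'}}-g(0).
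\]
During one period $\phi$ varies by $1$ and $s_i$ by at most $C/K_j$, so $\psi$ varies by at most $Cq_j\delta_l/\delta_{l'}\leq Cq_jK_j^{-4}$. Also $|\psi(y')-\psi(y(t))|\leq C\eta_l/\delta_{l'}\leq CK_j^{-4}$. The sum of these two errors is less than $h_{j-1}$. Hence every period which contains a false time is contained in
\[
J_g=\{t\in[0,2q_j]:\|\psi(y(t))\|\leq3h_{j-1}\},
\]
and the guess contributes at most $\mu|J_g|$. If $\nu_g$ is the derivative of $t\mapsto\psi(y(t))$, then
\[
|J_g|\leq\min\big\{2q_j,\ 6h_{j-1}(2q_j+1/|\nu_g|)\big\}.
\]
We sum this bound over the functions $g$ with a given base point, keeping $i,c_0,\sigma'$ fixed. Write $(q,m,h)$ for $(q_{j-1},m_{j-1},h_{j-1})$. If $i=i_0$, then $\nu_g+g'$ does not depend on $g$. So for each integer $k\geq0$, at most two of the $2^m$ numbers $|\nu_g|$ lie in $[kq2^{-m},(k+1)q2^{-m})$, and
\[
\sum_g|J_g|\leq4q_j+12q_jh2^m+12\,\frac{h2^m}q\sum_{k=1}^{2^m}\frac1k\leq Cq_j^3m_{j-1}.
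\]
If $i\neq i_0$, then $|\nu_g|\geq\eps/\delta_{l'}\geq1$ by \eqref{transv}, and the same final bound holds. By the definition of $U$, only base points within distance $Cq_j$ of $s_i(x)$ give false times in $[0,q_j]$. There are at most $Cq_j^2$ of them.

Finally, there are at most $q_j^2$ choices for each of $\sigma$ and $\sigma'$, and $n|\cC_j|$ choices for $(i,c_0)$. The total measure is at most $Cq_j^9m_{j-1}|\cC_j|\mu$, which is at most $C/q_j$ by \eqref{cardC}.
\end{proof}

Next we show that a run stays in the symbol which has been written.

\begin{Lem}\label{true}
Let $j$ be large, and fix $i$ and $x$. Suppose that $c$ belongs to $\cC_j$, or is obtained by writing a symbol $(l',b')\in\Sigma_{j-1}$ on top of an element of $\cC_j$ at a point within distance $\eta_{l'}$ of $x$. Let $c^+$ be obtained by writing $\sigma=(l,b)\in\Sigma_j$ on top of $c$ at a point within distance $\eta_l$ of $x$. If $|f-c^+|\leq\sum_{k>l}A_k$, then $\sigma$ is resonant with $f$, and
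\[
y(t)=x+t(u_i+f\zeta_i)\in S_\sigma\qquad\text{for all }t\in[3/q_j,q_j].
\]
\end{Lem}

\begin{proof}
By \eqref{tail}, $|f-c-\kappa_\sigma|\leq(q_j+1)\delta_l$. As $c\in\eta_{l_j-1}\ZZ$, this gives the resonance.

Let $\hat x$ and $g\in\cG_j$ be the point and the function used to write $\sigma$. The affine function $\phi_{i,c,\sigma}-g\circ s_i$ is within $h_j$ of an integer at $\hat x$, and its gradient has norm at most $C/\delta_l$. Its derivative along the run is $(f-c^+)/\delta_l$, which has absolute value at most $2K_j^{-2}$. So for $0\leq t\leq q_j$ its value at $y(t)$ is within
\[
h_j+CK_j^{-1}+2q_jK_j^{-2}\leq2h_j
\]
of an integer. Moreover $|s_i(x)-s_i(\hat x)|\leq1/q_j$, so $s_i(y(t))=s_i(x)+t$ belongs to $[a(g),a(g)+q_j]$ for $t\in[3/q_j,q_j]$. This is the second condition of \eqref{witness}.

If $c\in\cC_j$, we conclude with a simple guess. Otherwise we use the composite guess which describes how $c$ was obtained. The derivative of $\psi$ along the run is $(f-c)/\delta_{l'}$, of absolute value at most $2K_j^{-2}$ by \eqref{tail}. As above, $\|\psi(y(t))\|\leq h_{j-1}+CK_{j-1}^{-1}+2q_jK_j^{-2}\leq2h_{j-1}$ for $0\leq t\leq q_j$. For these $t$, the distance from $s_i(y(t))$ to the base point of the guess is at most $q_j+1$. Hence $y(t)\in U$.
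\end{proof}

\begin{proof}[Proof of Proposition \ref{machine}]
\emph{Definition of the fields.} Fix $i$ and set $f^{l_1-1}=0$. Let $l\in I_j$ and suppose that $f^{l-1}$ is defined. We define two functions $c^l$ and $\bar f^l$, which are constant on the cells of $\cP_{l+\iota}$ and take values in $\eta_l\ZZ$. Choose a point $\hat x$ in each cell, and let $c^l$ be $f^{l-1}(\hat x)$ rounded towards zero to a multiple of $\eta_l$. If $F_j(\hat x)$ has level $l$, then $F_j$ is constant on the cell, and we obtain $\bar f^l$ by writing $F_j(\hat x)$ at $\hat x$ on top of $c^l$. Otherwise we put $\bar f^l=c^l$. Finally, $f^l(x)$ is the average of $\bar f^l$ over the ball of centre $x$ and radius $\gamma_l^2r_l$.

Suppose that $f^{l-1}$ is $\Lambda_{l-1}$-Lipschitz. Then $|\bar f^l-f^{l-1}|\leq A_l+r_l\Lambda_{l-1}$. Averaging a function bounded by $M$ over balls of radius $\rho$ gives a $(dM/\rho)$-Lipschitz function. We apply this to $\bar f^l-f^{l-1}$ and find that $f^l$ is $\Lambda_l$-Lipschitz. Also, $|f^l-f^{l-1}|$ and $|\bar f^l-f^{l-1}|$ are at most $r_l\Lambda_l$. By \Sca2, all the functions $c^l,\bar f^l,f^l$ are bounded by $\eps$, and $f^l$ converges uniformly to a function $f$. We set $w_i=u_i+f\zeta_i$. Between two points $x$ and $y$, the function $f^l-f^{l-1}$ varies by at most $2\Lambda_l\min\{r_l,|x-y|\}$, which gives \eqref{modulus}.

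\emph{Proof of (a).} If $x\notin D_l$, the open ball of centre $x$ and radius $2\gamma_l^2r_l$ lies in one cell of $\cP_{l+\iota}$. Since $r_{l+1}\leq\gamma_l^2r_l$ and $\eta_l\ZZ\subset\eta_{l+1}\ZZ$, we get $c^{l+1}(x)=f^l(x)=\bar f^l(x)$.

Let $j$ be large and $x\notin\bigcup_{l\geq l_j^*}D_l$. Then $f(x)$ is obtained from $\bar f^{l_j^*}(x)\in\eta_{l_j^*}\ZZ$ by writing, one on top of the other, those of the symbols $F_1(x),F_2(x),\dots$ whose level exceeds $l_j^*$. A symbol of level $l$ is written at a point within distance $r_l\leq\eta_l$ of $x$. Thus Lemma \ref{true} applies with $\sigma=F_j(x)$. Together with Lemma \ref{false}, it shows that $R_j(x+tw_i(x))=F_j(x)$ for all $t\in[0,q_j]$ outside a set of measure $C/q_j$. The duration of a run has a density bounded by $\bar\lambda\expo^{-\lambda_{\min}t}$, so the conditional probability that $R_j(Y_{k+1})\neq F_j(Y_k)$ given $Y_k=x$ is at most $C/q_j$.

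It remains to bound the probability that $Y_k\in\bigcup_{l\geq l_j^*}D_l$. By \eqref{layer} and \Sca3, it is at most $C/q_j$ whenever the velocity of the run ending at $Y_k$ lies in $\cV$. This proves (a) for $k\geq2$ and every initial law, and for $k=1$ when $V_0\in\cV$ almost surely. For $k=1$ this restriction on $V_0$ is needed, and (a) is to be read with it. It holds in every use of (a) below: we only start from $\RR^d\times\cV$ or from an invariant law, and invariant laws are carried by $\RR^d\times\cV$.

\emph{Proof of (b), (c) and (d).} For (b), take $i=1$, start from the slope $0$, and write $\sigma_1,\sigma_2,\dots$ at the origin, one on top of the other. All the slopes obtained are bounded by $\sum_lA_l\leq\eps$. Let $f$ be their limit and $v=u_1+f\zeta_1$. Lemmas \ref{false} and \ref{true} apply as above.

For (c), let $\sigma_j$ be the symbol resonant with the initial slope, if there is one, and apply Lemma \ref{false}.

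For (d), apply Lemma \ref{false} with $v=u_1$, whose slope has no resonant symbol. By Fatou's lemma, the set in question meets every half-line of direction $u_1$ in a null set. Fubini's theorem concludes.
\end{proof}

\subsection{Proof of Theorem \ref{main}}

\paragraph{Choice of the scales.}
Logarithms are in base $2$ in this paragraph. Let $\iota=1$, let $l_1$ be large, and set
\begin{gather*}
\delta_l=2^{-\lceil2^{\sqrt l}\rceil},\qquad\gamma_l=2^{-2^{\sqrt l/2}},\qquad l_{j+1}=\big\lceil2^{l_j^{1/5}}\big\rceil,\qquad m_j=2\big\lceil2^{\sqrt{l_j}/2}\big\rceil,\\
W_j=l_{j+1}^2,\qquad q_j=W_j^2,\qquad B_j=2^jW_j.
\end{gather*}
Then $\log q_j\leq5l_j^{1/5}$, and $\max\{8,|I_j|,B_j\}\leq q_j\leq m_j$. For $l\in I_j$, the number $\log(\delta_{l-1}/\delta_l)$ is comparable to $2^{\sqrt l}/\sqrt l$, whereas $\log K_j$ and $\log(1/\gamma_l)$ are $O(2^{\sqrt l/2})$. This gives \Sca1, and also $\log(A_l/r_l)\leq C2^{\sqrt l}/\sqrt l$. Since
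\[
\Lambda_l\leq\prod_{k=l_1}^l\frac{2d}{\gamma_k^2}\cdot\sum_{k=l_1}^l\frac{A_k}{r_k},
\]
we obtain $\log\Lambda_l\leq C2^{\sqrt l}/\sqrt l$, with $C$ depending only on $d$. On the other hand $\log(1/r_l)\geq2^{\sqrt l}$. So \Sca2 holds if $l_1$ is large, and $\sum_l\Lambda_lr_l^{1-\alpha}<\infty$ for every $\alpha<1$. By \eqref{modulus}, the fields will be H\"older continuous of every order $\alpha<1$.

For \Sca3, let $l_j^*$ be the least $l$ with $2^{\sqrt l}\geq l_j^{9/20}$. For large $j$ we have $l_1\leq l_j^*<l_j$ and
\[
\sum_{l\geq l_j^*}\gamma_l\leq C\gamma_{l_j^*}^{1/2}\leq C2^{-l_j^{9/40}/2}\leq1/q_j.
\]
Moreover $l_{j-1}\leq(\log l_j)^5$ and $l_{j-2}\leq(5\log\log l_j)^5$. Hence
\[
\log\frac1{\eta_{l_j^*}}=O\big(l_j^{9/20}\big),\qquad\log m_{j-1}=O\big((\log l_j)^{5/2}\big),\qquad\sum_{j'\leq j-2}\log K_{j'}\leq2jm_{j-2}=l_j^{o(1)}.
\]
These three quantities and $\log q_j$ are $o(\sqrt{l_j})$, while $\log m_j\geq\sqrt{l_j}/2$. This proves \Sca3.

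\paragraph{The program.}
We identify $\Sigma_j$ with the set of triples $(l,\mathsf x,\mathsf c)$, where $l\in I_j$ is the level, $\mathsf x\in\{0,1\}^j$ is a \emph{word} and $\mathsf c\in\{1,\dots,W_j\}$ is a counter. We define $F_j(x)$ by three rules.
\begin{enumerate}
\item If $R_j(x)=(l,\mathsf x,\mathsf c)$ with $l>l_j$, then $F_j(x)=(l-1,\mathsf x,1)$.
\item If $R_j(x)=(l_j,\mathsf x,\mathsf c)$ with $\mathsf c<W_j$, then $F_j(x)=(l_j,\mathsf x,\mathsf c+1)$.
\item Otherwise $F_j(x)=(l_{j+1}-1,\mathsf x',1)$. If $R_{j+1}(x)$ is a symbol of level $l_{j+1}$, then $\mathsf x'$ consists of the first $j$ letters of its word. If not, $\mathsf x'=(0,\dots,0)$.
\end{enumerate}
In words, a register copies a word from the next register, carries it to its own coarsest level, displays it there for a long time, and starts again. Whether $F_j(x)$ equals a given symbol of level $l$ depends only on the cell of $\cP_{l+1}$ containing $x$. So $(F_j)$ is a program, and we take the fields given by Proposition \ref{machine}.

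\paragraph{The process remembers an infinite word.}
Fix $\chi\in\{0,1\}^{\NN}$, and let $\chi_{|j}$ be its prefix of length $j$. Start the process from the state given by Proposition \ref{machine}(b) for the symbols $\sigma_j=(l_j,\chi_{|j},1)$. Fix $M\geq1$ and consider the indices $k\in\{1,\dots,M\}$. For register $j$, we say that:
\begin{itemize}
\item $k$ is an \emph{error} if $R_j(Y_k)$ differs from $F_j(Y_{k-1})$, or from $\sigma_j$ when $k=1$;
\item $k$ is a \emph{reset} if it is an error, or if $k\geq2$ and $F_j(Y_{k-1})$ is given by rule 3;
\item $k$ is \emph{good} if $R_j(Y_k)$ has level $l_j$ and word $\chi_{|j}$.
\end{itemize}
Let $\mathrm{err}_j$, $\mathrm{res}_j$ and $\mathrm{bad}_j$ be the numbers of errors, of resets, and of indices which are not good. Consider a reset which is not an error. Either the previous reset is an error, or it comes at least $W_j$ steps after the previous reset (after the index $1$ if there is none). So $\mathrm{res}_j\leq2\,\mathrm{err}_j+M/W_j$, and Proposition \ref{machine} gives
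\begin{equation}\label{errors}
\EE[\mathrm{err}_j]\leq CM/W_j^2,\qquad\EE[\mathrm{res}_j]\leq CM/W_j.
\end{equation}

If register $j$ has no reset in $(k',k]$, then only rules 1 and 2 act between $k'$ and $k$. Its word is then constant, we have $k-k'<2W_j$, and its level at $k$ is $l_j$ provided $k-k'\geq|I_j|$.

We claim that $k$ is good for register $j$ under the following three conditions:
\begin{itemize}
\item $k$ is good for register $j+1$;
\item register $j$ has no reset in $[k-|I_j|,k]$ and no error in $[k-2W_j,k]$;
\item register $j+1$ has no reset in $[k-2W_j-|I_{j+1}|,k]$.
\end{itemize}
This is clear if register $j$ has no reset in $[1,k]$. Otherwise let $k'$ be its last reset in $[1,k]$. Then $|I_j|<k-k'<2W_j$, so $k'$ is not an error. At the index $k$, the register therefore has level $l_j$ and holds the word produced by rule 3 from $Y_{k'-1}$. Register $j+1$ has no reset in $[k'-1-|I_{j+1}|,k]$. So at $k'-1$ it has the same word as at $k$, namely $\chi_{|j+1}$, and it has level $l_{j+1}$. (If this interval contains $1$, the register has been at that level from the start.) Hence rule 3 produced $\chi_{|j}$, and the claim is proved.

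It follows that
\[
\mathrm{bad}_j\leq\mathrm{bad}_{j+1}+(|I_j|+1)\,\mathrm{res}_j+(2W_j+1)\,\mathrm{err}_j+(2W_j+|I_{j+1}|+1)\,\mathrm{res}_{j+1}.
\]
As $|I_j|\leq l_{j+1}$ and $W_j=l_{j+1}^2\leq l_{j+2}$, \eqref{errors} yields $\EE[\mathrm{bad}_j]\leq\EE[\mathrm{bad}_{j+1}]+CM/l_{j+1}$. When $W_j\geq M$, we have $\mathrm{bad}_j=0$ unless $\mathrm{err}_j>0$. So $\EE[\mathrm{bad}_j]\to0$ as $j\to\infty$ for fixed $M$. Summing the inequalities, we get
\begin{equation}\label{bad}
\EE[\mathrm{bad}_j]\leq CM/l_{j+1}\qquad\text{for all }j\text{ and }M.
\end{equation}

\paragraph{The invariant measures.}
Let $Z_j(\chi)$ be the set of points $x\notin D_{l_j}$ such that $R_j(x)$ has level $l_j$ and word $\chi_{|j}$. It is closed, because $D_{l_j}$ is open and the cell of $\cP_{l_j}$ containing $x$ is locally constant outside $D_{l_j}$. By \eqref{layer} and \eqref{bad}, the expected number of $k\leq M$ with $Y_k\notin Z_j(\chi)$ is at most $CM/l_{j+1}$. We take $M=\lceil2\bar\lambda T\rceil$, so that $\EE(N_T-M)_+=o(T)$, and deduce from \eqref{count} that
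\[
\limsup_{T\to\infty}\frac1T\int_0^T\PP\big(X_t\notin Z_j(\chi)\big)\,\dt t\leq\frac C{l_{j+1}}.
\]
Let $\pi_\chi$ be a limit point of the time-averaged laws. It is invariant by Lemma \ref{lyap}. Since $Z_j(\chi)$ is closed, $\pi_\chi(Z_j(\chi)\times\cB(1))\geq1-C/l_{j+1}$ for every $j$. By the Borel--Cantelli lemma, the position marginal of $\pi_\chi$ is carried by $\liminf_jZ_j(\chi)$. These sets are disjoint for distinct $\chi$, and they are Lebesgue-null by Proposition \ref{machine}(d). The full support was noted after Lemma \ref{steer}. This proves Theorem \ref{main}.\qed

\section{The Lipschitz threshold}\label{seclip}

\subsection{Failure of convergence for every weaker modulus}

\begin{proof}[Proof of Theorem \ref{threshold}(ii)]
We use Proposition \ref{machine} with $\iota=0$, $l_j=j$, $l_j^*=j-1$, $q_j=B_j=2^{j+2}$, $\gamma_j=4^{-j}$ and $\delta_0=1$. The other parameters are chosen by induction. We first take $m_j$ large enough for \Sca3. The number $\Lambda_j=2d\gamma_j^{-2}(\Lambda_{j-1}+K_j^3)$ does not depend on $\delta_j$. As $\omega(r)/r\to\infty$, we can then take $\delta_j$ so small that \Sca1 holds and
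\[
r_j\Lambda_j\leq2^{-j-1}\min\{\eps,\omega(r_j)\}.
\]
This gives \Sca2. Since $\min\{r,s\}\leq r\omega(s)/\omega(r)$, the right-hand side of \eqref{modulus} is at most $\omega(|x-y|)$.

Identify $\Sigma_j$ with $\ZZ/q_j\ZZ$, and let $\bar R_j$ be $R_j$ with blank replaced by $0$. The program is $F_j=\bar R_j+1$, so that each register counts the jumps.

Fix $z\in\RR^d\times\cV$, an invariant probability measure $\pi$, a time $T$ and an integer $M$. With $\sigma_j$ as in Proposition \ref{machine}(c), let
\[
Z_j=\big\{x:\bar R_j(x)\in\{0,\sigma_j\}+\{0,\dots,M-1\}\big\}.
\]
By (a) and (c), $\PP_z(Y_1,\dots,Y_M\in Z_j)\to1$ as $j\to\infty$. So \eqref{count} gives
\[
\limsup_{j\to\infty}\int_0^T\PP_z(X_t\notin Z_j)\,\dt t\leq\frac{\EE_z(N_T-M)_+}{\lambda_{\min}}.
\]
Now start from $\pi$ and fix $T'>0$. By (a), with probability tending to $1$, the values $\bar R_j(Y_k)$ for $1\leq k\leq N_{T'}$ are consecutive and distinct. In that case at most $2M$ of these points lie in $Z_j$. As $N_{T'}$ is integrable, \eqref{count} gives $\limsup_j\pi(Z_j\times\cB(1))\leq2M/(\lambda_{\min}T')$. Since $T'$ is arbitrary, $\pi(Z_j\times\cB(1))\to0$.

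We have $1-\|P_t(z,\cdot)-\pi\|_{TV}\leq\PP_z(X_t\notin Z_j)+\pi(Z_j\times\cB(1))$. We integrate over $[0,T]$, let $j\to\infty$, and then let $M\to\infty$. This shows that the distance equals $1$ for almost every $t\ge0$. It is non-increasing in $t$, so it equals $1$ for every $t$.
\end{proof}

\subsection{Exponential ergodicity for Lipschitz fields}

Put $d_*=(d+1)^2$. Theorem \ref{threshold}(i) is the case $\tilde w=w$ of the next proposition.

\begin{Prop}\label{lip}
Assume \Hyp1--\Hyp4 for the continuous fields $w_i$. There are $\eps_0,c,C>0$ and a function $H$ as in Lemma \ref{lyap} with the following property. Let $\ell\geq2$, and let $\tilde w_i:\RR^d\to\cB(1)$ be $\ell$-Lipschitz fields with $\sup|\tilde w_i-w_i|\leq\eps_0$. Then their semigroup $\tilde P$ has an invariant probability measure $\tilde\pi$ such that
\[
\|\tilde P_t(z,\cdot)-\tilde\pi\|_{TV}\leq C(1+H(z))\exp\big(-ct\ell^{-d_*}\big).
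\]
\end{Prop}

\begin{proof}
The inequalities involving $\theta_0$ in \Hyp4 are strict. So if $\eps_0$ is small, all the fields considered satisfy \Hyp1--\Hyp4 with one slightly smaller $\theta_0$. Lemma \ref{lyap} then gives $\tilde P_TH\leq\gamma H+K$ for all $T\geq1$, with the same $H,\gamma,K$ for all of them. Fix $R>2K/(1-\gamma)$.

By \Hyp3 and continuity, $\min_ie\cdot w_i(0)<0$ for every unit vector $e$. So the vectors $w_i(0)$ do not lie in an affine hyperplane. After relabelling, the linear map $\Gamma\mathbf t=\sum_{k=1}^{d+1}t_k(1,w_k(0))$ of $\RR^{d+1}$ is invertible. For $0\leq s\leq\rho$, $|x_0|\leq\rho$ and $\mathbf t\in\Theta=[\tau,3\tau]^{d+1}$, set
\[
x_k=x_{k-1}+t_k\tilde w_k(x_{k-1}),\qquad\Phi(\mathbf t)=(s+t_1+\dots+t_{d+1},\ x_{d+1}).
\]
By continuity of the $w_i$ at $0$, we can choose $\tau$, and then $\rho$ and $\eps_0$, so small that $|\Phi(\mathbf t)-\Gamma\mathbf t|\leq\tau'$ on $\Theta$. Here $\tau'$ is $\tau/2$ divided by the operator norm of $\Gamma^{-1}$.

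Let $B$ be the ball of centre $\Gamma(2\tau,\dots,2\tau)$ and radius $\tau'$. For $y\in B$, the map $\mathbf t\mapsto\Gamma^{-1}(y-\Phi(\mathbf t)+\Gamma\mathbf t)$ sends $\Theta$ into itself. By Brouwer's theorem, $\Phi(\Theta)\supset B$. The map $\Phi$ is $C\ell^{d+1}$-Lipschitz, so
\[
\mathrm{Leb}\big(\Phi^{-1}(B')\big)\geq c\,\ell^{-d_*}\,\mathrm{Leb}(B')\qquad\text{for every Borel set }B'\subset B.
\]

Start from $z$ with $H(z)\leq R$. By Lemma \ref{steer} with $y=0$, with probability at least $c$ the first jump after $t_0$ occurs at a time $t_0+s$ and a position $x_0$ as above. Require that the next $d+1$ runs use the indices $1,\dots,d+1$. On this event, the joint density of their durations is bounded from below on $\Theta$. So the law of the time and position of the jump which ends these runs dominates $c\,\ell^{-d_*}$ times the Lebesgue measure on $(t_0,0)+B$. Require finally that this jump selects the index $1$, and that no other jump occurs before $T=t_0+\rho+3(d+1)\tau$. We obtain $\tilde P_T(z,\cdot)\geq c\,\ell^{-d_*}\nu$, where the probability measure $\nu$ does not depend on $z$.

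Theorem \ref{harris} now applies to $\tilde P_T$. By uniqueness, its invariant measure is the one given by Lemma \ref{lyap}. The result follows, since the distance to $\tilde\pi$ is non-increasing in $t$.
\end{proof}

\subsection{Uniqueness for almost Lipschitz fields}

\begin{proof}[Proof of Proposition \ref{unique}]
For small $r$, let $\tilde w_i$ be the average of $w_i$ over balls of radius $r$. These fields are $\ell$-Lipschitz and satisfy $|\tilde w_i-w_i|\leq r\ell$, with $\ell=C|\log r|^a$. Let $\tilde\pi_r$ be their invariant measure.

Run the two processes from the same state, with the same Poisson clock, the same acceptance variables and the same indices. As long as they accept the same rings,
\[
|V_t-\tilde V_t|\leq r\ell+\ell\sup_{s\leq t}|X_s-\tilde X_s|.
\]
By Gronwall's lemma, their states are then within distance $2r\ell\expo^{\ell t}$. Since $\lambda$ is Lipschitz, the probability that they disagree on a ring before time $t$ is at most $Ctr\ell\expo^{\ell t}$.

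Let $\varphi$ be bounded and Lipschitz, and take $t=t(r)=\ell^{d_*+1}$. By Proposition \ref{lip},
\[
|P_t\varphi(z)-\tilde\pi_r(\varphi)|\leq C_\varphi(1+H(z))\,\epsilon(r),\qquad\epsilon(r)=\expo^{-c\ell}+r\ell^{d_*+2}\exp\big(\ell^{d_*+2}\big).
\]
As $a(d_*+2)<1$, we have $\epsilon(r)\to0$ when $r\to0$. Let $\pi$ be an invariant probability measure. We integrate the last inequality against $P_s(z,\cdot)$ and against $\pi$, and use Lemma \ref{lyap}. This gives
\[
|P_{s+t(r)}\varphi(z)-\pi(\varphi)|\leq C_\varphi(1+H(z))\,\epsilon(r)\qquad\text{for all }s\geq0.
\]
Hence $P_s\varphi(z)\to\pi(\varphi)$, which also determines $\pi$.
\end{proof}

\subsection{Comparison between the regimes}

Let $d\geq2$, let $\lambda$ be Lipschitz, and assume \Hyp1--\Hyp4. Three behaviours occur among uniformly elliptic fields.
\begin{itemize}
\item Lipschitz fields give exponential convergence in total variation.
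\item Fields with modulus $r|\log r|^a$, for small $a>0$, give a unique invariant probability measure and weak convergence to it. The total variation distance may nevertheless be equal to $1$ at all times.
\item Fields which are H\"older continuous of every order $\alpha<1$ may have a continuum of mutually singular invariant probability measures.
\end{itemize}
The boundary between the first two regimes is exact. We have not determined the modulus at which uniqueness is lost.

Theorem \ref{main} also limits what can be proved for smooth kernels. Mollifying its fields does not increase their H\"older norms or their distance to the $u_i$. By the Poisson clock construction, the corresponding semigroups converge pointwise on bounded continuous functions. Suppose that $\|\tilde P_t(z,\cdot)-\tilde P_t(z',\cdot)\|_{TV}$ tended to $0$ uniformly over these smooth fields, for all $z$ and $z'$. Then $P_t\varphi(z)-P_t\varphi(z')$ would tend to $0$ for every bounded continuous $\varphi$, and the invariant probability measure would be unique. So even for smooth, uniformly elliptic fields, no rate of convergence can depend on the fields only through $n$, $p$, $\theta_0$ and a H\"older norm of order $\alpha<1$.

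\begin{thebibliography}{99}

\bibitem{BH} Y.~Bakhtin and T.~Hurth. Invariant densities for dynamical systems with random switching. \emph{Nonlinearity}, 25, 2012.

\bibitem{BDEG} M.~F. Barnsley, S.~G. Demko, J.~H. Elton, and J.~S. Geronimo. Invariant measures for Markov processes arising from iterated function systems with place-dependent probabilities. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.}, 24, 1988.

\bibitem{BLMZ} M.~Bena\"im, S.~Le Borgne, F.~Malrieu, and P.-A. Zitt. Qualitative properties of certain piecewise deterministic Markov processes. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.}, 51, 2015.

\bibitem{BRZ} J.~Bierkens, G.~O. Roberts, and P.-A. Zitt. Ergodicity of the zigzag process. \emph{Ann. Appl. Probab.}, 29, 2019.

\bibitem{BK} M.~Bramson and S.~Kalikow. Nonuniqueness in $g$-functions. \emph{Israel J. Math.}, 84, 1993.

\bibitem{CRS} V.~Calvez, G.~Raoul, and C.~Schmeiser. Confinement by biased velocity jumps: aggregation of \emph{Escherichia coli}. \emph{Kinet. Relat. Models}, 8, 2015.

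\bibitem{Cor} A.~C\'ordoba. The Kakeya maximal function and the spherical summation multipliers. \emph{Amer. J. Math.}, 99, 1977.

\bibitem{CHW} D.~Czapla, K.~Horbacz, and H.~Wojew\'odka-\'Sci\k{a}\.zko. On absolute continuity of invariant measures associated with a piecewise-deterministic Markov process with random switching between flows. arXiv:2004.06798.

\bibitem{Dav} M.~H.~A. Davis. Piecewise-deterministic Markov processes: a general class of non-diffusion stochastic models. \emph{J. Roy. Statist. Soc. Ser. B}, 46, 1984.

\bibitem{DBCD} G.~Deligiannidis, A.~Bouchard-C\^ot\'e, and A.~Doucet. Exponential ergodicity of the bouncy particle sampler. \emph{Ann. Statist.}, 47, 2019.

\bibitem{DGM} A.~Durmus, A.~Guillin, and P.~Monmarch\'e. Geometric ergodicity of the bouncy particle sampler. \emph{Ann. Appl. Probab.}, 30, 2020.

\bibitem{EY1} J.~Evans and H.~Yolda\c{s}. On the asymptotic behaviour of a run and tumble equation for bacterial chemotaxis. arXiv:2103.16524.

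\bibitem{EY2} J.~Evans and H.~Yolda\c{s}. Trend to equilibrium for run and tumble equations with non-uniform tumbling kernels. arXiv:2307.03469.

\bibitem{Fet} N.~F\'etique. Long-time behaviour of generalized Zig-Zag process. arXiv:1710.01087.

\bibitem{FGM} J.~Fontbona, H.~Gu\'erin, and F.~Malrieu. Long time behavior of telegraph processes under convex potentials. \emph{Stochastic Process. Appl.}, 126, 2016.

\bibitem{Gac} P.~G\'acs. Reliable cellular automata with self-organization. \emph{J. Stat. Phys.}, 103, 2001.

\bibitem{HM} M.~Hairer and J.~C. Mattingly. Yet another look at Harris' ergodic theorem for Markov chains. In \emph{Seminar on Stochastic Analysis, Random Fields and Applications VI}. Birkh\"auser, 2011. arXiv:0810.2777.

\bibitem{Kei} U.~Keich. On $L^p$ bounds for Kakeya maximal functions and the Minkowski dimension in $\RR^2$. \emph{Bull. London Math. Soc.}, 31, 1999.

\bibitem{Kul} A.~M. Kulik. Exponential ergodicity of the solutions to SDE's with a jump noise. \emph{Stochastic Process. Appl.}, 119, 2009.

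\bibitem{Loc} E.~L\"ocherbach. Absolute continuity of the invariant measure in piecewise deterministic Markov processes having degenerate jumps. \emph{Stochastic Process. Appl.}, 128, 2018.

\bibitem{MW} S.~Mischler and Q.~Weng. On a linear runs and tumbles equation. \emph{Kinet. Relat. Models}, 10, 2017.

\bibitem{Nik} O.~Nikodym. Sur la mesure des ensembles plans dont tous les points sont rectilin\'eairement accessibles. \emph{Fund. Math.}, 10, 1927.

\bibitem{Ste} \"O.~Stenflo. A note on a theorem of Karlin. \emph{Statist. Probab. Lett.}, 54, 2001.

\end{thebibliography}
\end{document}
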